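# The Limits of Truncating Trajectories in Off-Policy Monte Carlo Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Monte Carlo Reinforcement Learning (RL), an agent with a budget of simulated transitions must decide how long each trajectory should be. Poiani, Metelli and Restelli (2023) derived a schedule of lengths that decays geometrically with the discount factor $\gamma$, and proposed it for both on-policy and off-policy estimation. We determine how much truncation can achieve off-policy. We first give a fixed-point equation for the minimax error of every schedule, up to universal constants, for all policies, horizons and confidence levels. We then derive the optimal budgets. Let $d$ be the largest one-step second moment of the importance weights. When $\gamma d>1$, the geometric schedule needs *polynomially more* transitions than trajectories of equal length, whatever the estimator. When $\gamma^2d\ge1$, no schedule fixed in advance improves on equal lengths by more than a constant factor. Stopping each trajectory according to its weights is rate-optimal in every regime, and allowing only $k$ lengths costs a $k$-fold iterated logarithm. Finally, choosing the schedule before the target policy is known costs a tight doubly logarithmic factor.

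## 1 Introduction

Monte Carlo methods estimate the expected return of a policy by averaging over simulated trajectories. They need no Markov property, and importance sampling lets them evaluate a target policy with data from a different behavior policy. This is the basis of policy search algorithms such as POIS (Metelli et al., 2018).

Usually all trajectories have the same length. Poiani et al. (2023a) observed that this spends too much on late, heavily discounted rewards. By minimizing a Hoeffding interval, they obtained a schedule whose number of samples at step $t$ is roughly proportional to $\gamma^t$. Off-policy, they minimized a relaxed interval, obtained the same schedule, and built the TT-POIS algorithm on it.

These results optimize upper bounds for particular estimators. Off-policy, however, late rewards are also harder to estimate, because their importance weights fluctuate more. This effect works against discounting, and it raises the following question: *how much can truncation save in off-policy evaluation, over all estimators and all reset rules?*

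**Contributions and Outline.** After the background (Section 2), we characterize the minimax error of every schedule, with a lower bound that also covers adaptive resets (Section 3.1). We use this to find the order of the budget required by the geometric schedule, equal lengths, the best fixed schedule, the best rule with $k$ lengths, and the best adaptive rule (Section 3.2). For homogeneous weights with $\gamma^2d>1$, we also find the exact factor that a fixed schedule can save. Section 4 treats a target policy chosen after the data are collected, and Section 5 gives examples. Related works and all proofs are in Appendices A and B.

## 2 Preliminaries

**Environments.** States and actions lie in standard Borel spaces. An environment draws an initial state $s_0$. After each action $a_t$, it draws a reward $R_t\in[0,1]$ and a state $s_{t+1}$ from a kernel that may depend on the whole current trajectory. A reset starts an independent trajectory. For $\gamma\in(0,1]$ and a horizon $T\le\infty$, let $\Gamma_t=\sum_{t\le u<T}\gamma^u$, and assume $\Gamma_0<\infty$. When $\gamma<1$, we write $H=1/(1-\gamma)$.

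**Importance Sampling.** Actions are drawn from a known behavior policy $\pi$. The target policy $\bar\pi$ is known and satisfies $\bar\pi(\cdot|s)\ll\pi(\cdot|s)$. Expectations under the two policies are $\mathbb E$ and $\bar{\mathbb E}$. Let $w_t=\bar\pi(a_t|s_t)/\pi(a_t|s_t)$, $W_t=w_0\cdots w_t$ and $W_{-1}=1$. We want to estimate
$$J=\sum_{t<T}\gamma^t\,\bar{\mathbb E}[R_t]=\sum_{t<T}\gamma^t\,\mathbb E[W_tR_t].$$
The *dynamics* of an environment is the law, under $\pi$, of the sequence $\omega=(s_0,a_0,s_1,\dots)$.

**Accuracy.** A procedure is *$(\epsilon,\delta)$-correct* if, in every environment, $|\hat J-J|\le\epsilon$ with probability at least $1-\delta$. We take $\delta\le1/8$ and write $\ell=\log(2/\delta)$ and $L=\log(1/\epsilon)$. The $k$-fold iterated logarithm is $\log^{(k)}$.

## 3 Truncating Trajectories in Off-Policy Evaluation

We extend the Data Collection Strategies of Poiani et al. (2023a) so that resets may depend on the data.

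**Definition 3.1 (Data Collection Strategy).** A Data Collection Strategy (DCS) runs trajectories one after another. After each transition it decides whether to continue, reset or halt, using all past data and internal randomness. It has *budget* $\Lambda$ if it never makes more than $\Lambda$ transitions. A DCS is:

- *local* if it runs a given number of independent trajectories, each stopped by a possibly randomized rule that sees only its own states and actions;
- *fixed* if all lengths are deterministic;
- *uniform* if it is fixed and all lengths are equal.

We call a general DCS *adaptive*.

### 3.1 The Error of a Given Data Collection Strategy

Let $h_i$ be the length of trajectory $i$, with $h_i=0$ if it is never started. Let $\omega^{(i)}$ be the sequence it would follow if never stopped. The *profile* of a DCS is
$$n_t(\omega)=\sum_i\Pr\big(h_i>t\mid\omega^{(i)}=\omega\big).$$
For a DCS that looks at rewards, we compute it in the reference environment $\mathcal E_0$ of Appendix B.1, whose rewards are independent of $\omega$. Thus $n_t$ depends only on $(s_0,a_0,\dots,s_t)$, is nonincreasing in $t$, and satisfies $\sum_t\mathbb E[n_t]\le\Lambda$. For a fixed DCS, it is the number of samples at step $t$.

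**Definition 3.2 (Radius).** Let $g(z)=z/(1+z)$, with $g(\infty)=1$. For $\lambda>0$, define
$$z_t=\frac{\lambda\Gamma_tW_t}{n_t},\qquad\Psi(\lambda)=\sum_{t<T}\gamma^t\,\bar{\mathbb E}[g(z_t)],$$
where $z_t=\infty$ if $n_t=0$. The *radius* of the DCS, for the given policies and dynamics, is the positive solution $r$ of
$$r=\Psi(\ell/r).\tag{1}$$

The function $\Psi$ is positive, bounded, continuous and nondecreasing. Hence $r$ exists and is unique, and $r\le\epsilon$ if and only if $\Psi(\ell/\epsilon)\le\epsilon$.

Our estimator uses per-decision weights. It ignores trajectory $i$ from the first time $\tau_i$ at which $z_t>1$ along it:
$$\hat J_\lambda=\sum_i\ \sum_{t<\min\{h_i,\tau_i\}}\gamma^t\,\frac{W_t^{(i)}R_t^{(i)}}{n_t(\omega^{(i)})}.$$

**Theorem 3.3.** *Fix any policies and dynamics.*

*(i) For every local DCS, every environment with these dynamics and every $\lambda>0$, with probability at least $1-\delta$,*
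$$|\hat J_\lambda-J|\le6\Psi(\lambda)+2\ell/\lambda.$$
*In particular, if $\bar r\ge r$ and $\lambda=\ell/\bar r$, the error is at most $8\bar r$.*

*(ii) For every adaptive DCS and every estimator, there is an environment with these dynamics in which $|\hat J-J|\ge r/16$ with probability greater than $\delta$.*

The minimax error of every local DCS therefore lies in $[r/16,8r]$. No moment condition or large-sample condition is needed. The estimator need not know the dynamics, since $\lambda$ can be set from the desired accuracy.

The intervals of Poiani et al. (2023a) use the coefficients $c_t=\gamma^t(\Gamma_t+\Gamma_{t+1})$. For a fixed DCS, applying $g(z)\le z$ in (1) gives
$$r^2\le\ell\sum_{t<T}\frac{c_t\,\mathbb E[W_t^2]}{n_t}.$$
On-policy, this is their Hoeffding interval up to a constant. The off-policy interval that they minimize has $(1-\delta)/\delta$ in place of $\ell$, and $\mathbb E[W_{T-1}^2]$ in place of each $\mathbb E[W_t^2]$. The second replacement is what makes their schedule independent of the policies.

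### 3.2 Optimal Data Collection Strategies

We now fix the two policies and take the worst case over all environments.

**Assumption 3.4.** We have $T=\infty$ and $\gamma<1$. For each $p\in[1,3]$, the maximum $\varphi(p)=\max_s\mathbb E_{a\sim\pi(\cdot|s)}[w^p]$ is finite and attained.

This holds, for instance, whenever states and actions are finite. Let $d=\varphi(2)$, and define
$$\alpha=\max\{p\in[1,3]:\gamma^p\varphi(p)\le1\},\qquad\beta=\max\{p\in[1,3]:\gamma\varphi(p)\le1\}.$$
The function $\log\varphi$ is convex and continuous, with $\varphi(1)=1$. Hence $1<\beta\le\alpha$, and $\beta<\alpha$ whenever $\beta\le2$. Moreover, $\alpha-2$ has the sign of $1-\gamma^2d$, and $\beta-2$ has the sign of $1-\gamma d$. With $p'=p/(p-1)$, let
$$N_p(\epsilon)=\begin{cases}\epsilon^{-2}&p>2,\\ \epsilon^{-2}L&p=2,\\ \epsilon^{-p'}&p<2.\end{cases}$$

We call the DCS of Poiani et al. (2023a) *geometric*. Given a cutoff $T'$, it computes $c_t$ with horizon $T'$ and rounds $\Lambda\sqrt{c_t}/\sum_{u<T'}\sqrt{c_u}$ to obtain $n_t$.

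We compare it with the classical *Russian roulette*, which is a local DCS. Each trajectory starts with $Z_0=1$. After step $t$, it continues with probability $\min\{1,\gamma w_tZ_t\}$ and sets $Z_{t+1}=\max\{1,\gamma w_tZ_t\}$.

**Theorem 3.5.** *Under Assumption 3.4, for all small $\epsilon$, the least budget that allows an $(\epsilon,\delta)$-correct estimator has the following order.*

*(a) Over adaptive DCSs, it is $\ell N_\alpha(\epsilon)$. Russian roulette attains it.*

*(b) Over fixed DCSs, it is $\ell N_\alpha(\epsilon)$ if $\gamma^2d<1$, and $\ell N_\alpha(\epsilon)L$ otherwise.*

*(c) Over adaptive DCSs whose lengths lie in a set of $k$ values chosen in advance, it is $\ell N_\alpha(\epsilon)\log^{(k)}(1/\epsilon)$. A uniform DCS attains it if $k=1$, and a fixed DCS attains it if $\gamma^2d<1$.*

*(d) For the geometric DCS with the best cutoff, it is $\ell N_\beta(\epsilon)$.*

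*The constants and the threshold on $\epsilon$ depend only on $\gamma$, $\pi$, $\bar\pi$ and $k$.*

The table lists these budgets, divided by $\ell$.

| DCS | $d<\gamma^{-1}$ | $d=\gamma^{-1}$ | $\gamma^{-1}<d<\gamma^{-2}$ | $d=\gamma^{-2}$ | $d>\gamma^{-2}$ |
|---|---|---|---|---|---|
| Geometric | $\epsilon^{-2}$ | $\epsilon^{-2}L$ | $\epsilon^{-\beta'}$ | $\epsilon^{-\beta'}$ | $\epsilon^{-\beta'}$ |
| Uniform | $\epsilon^{-2}L$ | $\epsilon^{-2}L$ | $\epsilon^{-2}L$ | $\epsilon^{-2}L^2$ | $\epsilon^{-\alpha'}L$ |
| Best fixed | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}L^2$ | $\epsilon^{-\alpha'}L$ |
| Best adaptive | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}L$ | $\epsilon^{-\alpha'}$ |

The geometric DCS is rate-optimal exactly when $\gamma d<1$. When $\gamma d>1$, we have $\beta'>\max\{2,\alpha'\}$, so it is polynomially worse than the uniform DCS, and no estimator repairs this. Part (c) is informative even on-policy: one length loses a factor $\log(1/\epsilon)$, two lengths lose $\log\log(1/\epsilon)$, and no bounded number of lengths is rate-optimal.

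When $\gamma^2d>1$, the error comes from rare trajectories whose weights keep growing for a time of order $L$. A fixed DCS must carry a constant fraction of the required trajectories that far, whereas the roulette discards most of them early. The constant that a fixed DCS can still save is explicit. Write $\Lambda_{\rm fix}$ and $\Lambda_{\rm unif}$ for the least budgets of fixed and uniform DCSs.

**Theorem 3.6.** *Suppose also that $\gamma^2d>1$ and that the law of $w$ under $\pi(\cdot|s)$ does not depend on $s$. Let $\pi_\alpha=(\gamma w)^\alpha\pi$ and*
$$G=1+\frac{\mathrm{KL}(\pi_\alpha\|\bar\pi)}{\log(1/\gamma)}.$$
*Fix $\delta$ and $\eta>0$, and set $\epsilon^+=(1+\eta)\epsilon$ and $\delta^+=\delta+\eta$. For all small $\epsilon$,*
$$\Lambda_{\rm unif}(\epsilon^+,\delta^+)\le(1+\eta)\,G\,\Lambda_{\rm fix}(\epsilon,\delta),\qquad\Lambda_{\rm fix}(\epsilon^+,\delta^+)\le\frac{1+\eta}{G}\,\Lambda_{\rm unif}(\epsilon,\delta).$$

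Up to arbitrarily small slack, the best fixed DCS thus saves exactly the factor $G$. For a deterministic target, $G=1$: equal lengths are optimal among fixed DCSs, including the leading constant.

### 3.3 Discussion

These results are consistent with the theorems of Poiani et al. (2023a). They show what is lost in the relaxation that produces the off-policy schedule.

The lower bound in Theorem 3.5(b) uses only that the profile is deterministic. It therefore also covers rules that choose each length from earlier trajectories, as in Poiani et al. (2023b). To remove the factor $L$, a rule must look inside the current trajectory. Such a rule can still run in parallel, since the roulette is local.

Our hard environments are history-dependent, a setting that motivates Monte Carlo methods. They become MDPs when the history is appended to the state. For $T=\infty$, paying each reward one step late also makes rewards a deterministic function of the state, and scales differences in $J$ by $\gamma$. The lower bounds do not apply to an agent who knows that the environment is a small MDP.

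## 4 Truncating Trajectories before the Target Policy Is Known

In POIS and TT-POIS, the target is selected after the batch is collected, so the DCS cannot be tuned to it. We ask whether one DCS can match the best fixed DCS of every target. Let $r^*(\Lambda)$ be the least radius of a fixed DCS with budget $\Lambda$. It depends on the policies and on the dynamics.

**Theorem 4.1.** *Let $T=\infty$ and $\gamma\in[1/2,1)$. Set $m=\lceil H\rceil$ and $T_\Lambda=\lceil H\log(H\Lambda)\rceil$.*

*(i) If $\Lambda\ge\max\{H^2,16\}$, the fixed DCS $n_t=\lceil\Lambda/(t+m)\rceil$, $t<T_\Lambda$, has budget $O(\Lambda\log\log\Lambda)$, with a universal constant. Its radius is at most $9r^*(\Lambda)$ for all policies, dynamics and $\delta$.*

*(ii) Fix $\gamma$, $\delta$ and $M\ge1$. For all large $\Lambda$, there are dynamics, a behavior policy and finitely many targets with the following property. Any adaptive DCS whose radius is at most $Mr^*(\Lambda)$ for each target has budget at least $\Lambda\log\log\Lambda/(128M^2)$.*

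As in Poiani et al. (2023a), the resulting intervals hold for each target separately. Selecting a target from the data requires an additional union bound.

## 5 Examples

Let $\kappa=\log d/\log(1/\gamma)$, so that the two thresholds are $\kappa=1$ and $\kappa=2$.

**Deterministic Target.** Suppose the behavior policy plays the target's action with probability $1/d$. Then $\varphi(p)=d^{p-1}$. The optimal exponent of $1/\epsilon$ is $\max\{2,\kappa\}$, and that of the geometric DCS is $\max\{2,\kappa+1\}$. With $\gamma=0.99$ and a deviation probability of $1.5\%$, the geometric DCS has exponent about $2.5$, while the best fixed DCS has exponent $2$.

**Gaussian Policies.** Suppose the policies share a covariance and their means are at Mahalanobis distance $\Delta$ in every state. Then $\varphi(p)=e^{p(p-1)\Delta^2/2}$ and $\kappa=\Delta^2/\log(1/\gamma)$. The optimal exponent is $\max\{2,1+\kappa/2\}$. For $\kappa>1$, the geometric DCS has exponent $1+(\kappa+\sqrt{\kappa^2+8\kappa})/4$. For $\kappa>2$, we get $G=\alpha=1+2/\kappa$, so the gain of a fixed DCS is below a factor of two.

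## 6 Conclusions and Future Works

We characterized the off-policy error of truncated trajectories and derived the optimal budgets. Geometric truncation is rate-optimal when $\gamma d<1$, and some fixed truncation is rate-optimal when $\gamma^2d<1$. From that point on, resets must depend on the current trajectory.

Two questions remain open. The constants in Theorem 3.3 are universal, but we have not optimized how those in Theorem 3.5 depend on $\gamma$ and on the policies. We have also not determined the total budget of an optimization method that collects many batches.

## A Related Works

The closest work is Poiani et al. (2023a), from which we take the problem and the notion of a DCS. Poiani et al. (2023b) adapt the lengths between batches to reduce on-policy variance. Metelli et al. (2023) prove an on-policy lower bound for reset policies in terms of the spectral gap. Rhee and Glynn (2015) and Cui et al. (2020) optimize random horizons that are independent of the simulated path.

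Off-policy, Wang et al. (2017) give minimax bounds for contextual bandits, and Ma et al. (2022) characterize the minimax risk for multi-armed bandits at every sample size. Theorem 3.3 is a sequential, high-confidence counterpart of the latter result, with arbitrary truncation. Chatterjee and Diaconis (2018) also measure the difficulty of importance sampling through the law of the weights under the target.

For sequential problems, Jiang and Li (2016) and Kallus and Uehara (2022) give efficiency bounds. The role of $\gamma^2d$ in the variance of per-decision importance sampling is known (Liu et al., 2020). Hu and Wager (2023) obtain slow polynomial rates from a related competition between overlap and mixing, and Jajoo (2026) proves exponential hardness under history-dependent logging. These works do not optimize resets under a transition budget.

Several of our tools are classical.

- Per-decision weights are due to Precup et al. (2000). Discarding large weights appears in Bottou et al. (2013), and Metelli et al. (2021) obtain sub-Gaussian deviations by correcting the weights.
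- Russian roulette is described by Kahn (1956), and Liu et al. (1998) use it for sequential importance sampling. Han et al. (2026) stop multi-step backups according to policy mismatch. Our contribution is the minimax optimality of the roulette.
- The equation defining $\alpha$ is the tail-index equation of Kesten (1973) and Goldie (1991), and Lemma B.2 uses the associated exponential tilting.
- The moment bound in Appendix B.1 follows the energy inequality (Garsia, 1973). Rewards that persist for an effective horizon are standard in lower bounds (Azar et al., 2012).
- The schedule in Theorem 4.1 resembles the universal restarts of Luby et al. (1993). Iterated logarithms also arise from limited rounds of adaptivity in bandits (Agarwal et al., 2017).

## B Proofs and Derivations

Let $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t,a_t)$. We repeatedly use
$$\tfrac12\min\{1,z\}\le g(z)\le\min\{1,z\},\qquad g(az)\ge a\,g(z)\quad\text{for }a\in(0,1].$$
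In every state, $\bar{\mathbb E}[1/w]\le1$. Also, $y\mapsto g(b/y)$ is convex and nonincreasing. Jensen's inequality therefore gives, for $u\ge t\ge-1$ and any $\mathcal F_t$-measurable $b>0$,
$$\bar{\mathbb E}[g(bW_u)\mid\mathcal F_t]\ge g(bW_t).\tag{2}$$

### B.1 Proof of Theorem 3.3

**Part (i): bias.** Let $\tau$ be the first time with $z_t>1$. If there is none, set $\tau=T$ and $\Gamma_\tau=0$. By the definition of the profile,
$$\mathbb E[\hat J_\lambda]=\sum_t\gamma^t\,\bar{\mathbb E}[R_t\mathbf 1\{t<\tau\}],\qquad\text{so}\qquad0\le J-\mathbb E[\hat J_\lambda]\le\bar{\mathbb E}[\Gamma_\tau].$$
On $\{\tau=t\}$ and for $u\ge t$, monotonicity of the profile gives $z_u\ge(\Gamma_u/\Gamma_t)(W_u/W_t)$. By (2), $\bar{\mathbb E}[g(z_u)\mid\mathcal F_t]\ge\Gamma_u/(2\Gamma_t)$ on this event. Since $\sum_{u\ge t}\gamma^u\Gamma_u\ge\Gamma_t^2/2$, we obtain $\Psi(\lambda)\ge\bar{\mathbb E}[\Gamma_\tau]/4$. The bias is thus at most $4\Psi(\lambda)$.

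**Part (i): fluctuations.** Let $Y_1,\dots,Y_K\ge0$ be the independent contributions of the $K$ trajectories. Given $\omega$, a uniformly chosen trajectory is longer than $t$ with probability $p_t=n_t/K$. Take $U$ uniform on $[0,1]$ and independent of $\omega$, and set
$$D_t=\mathbf 1\{U\le p_t,\ t<\tau\}\,\frac{\gamma^tW_t}{n_t},\qquad A_t=\sum_{u\ge t}D_u.$$
Then $\sum_i\mathbb E[Y_i^j]\le K\,\mathbb E[A_0^j]$ for every $j\ge1$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the events $\{U\le p_u\}$, $u\le t$. On $\{U\le p_t,\ t<\tau\}$, given $\mathcal G_t$ and $\omega$, the event $\{U\le p_u\}$ has probability $n_u/n_t$ for $u\ge t$. Hence $\mathbb E[D_u\mid\mathcal G_t]\le\gamma^uW_t/n_t$ on this event, and $D_u=0$ outside it. Summing over $u$,
$$\mathbb E[A_t\mid\mathcal G_t]\le\mathbf 1\{U\le p_t,\ t<\tau\}\,z_t/\lambda\le1/\lambda.\tag{3}$$

Now use $A_0^j\le j!\sum_{t_1\le\dots\le t_j}D_{t_1}\cdots D_{t_j}$. The sum over the last index is $A_{t_{j-1}}$, and the other factors are $\mathcal G_{t_{j-1}}$-measurable. Apply (3) $j-1$ times, keeping the factor $z_t$ the last time. For $j\ge2$, this gives
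$$\sum_i\mathbb E[Y_i^j]\le j!\,\lambda^{1-j}\sum_t\gamma^t\,\bar{\mathbb E}[z_t\mathbf 1\{t<\tau\}]\le2\,j!\,\lambda^{1-j}\,\Psi(\lambda).$$
For $\theta=\pm\lambda/2$, the inequality $\log y\le y-1$ yields
$$\log\mathbb E\big[e^{\theta(\hat J_\lambda-\mathbb E\hat J_\lambda)}\big]\le\sum_{j\ge2}\frac{|\theta|^j}{j!}\sum_i\mathbb E[Y_i^j]\le\lambda\Psi(\lambda).$$
By Markov's inequality, $|\hat J_\lambda-\mathbb E\hat J_\lambda|\le2\Psi(\lambda)+2\ell/\lambda$ with probability at least $1-\delta$. Adding the bias proves (i).

**Part (ii): construction.** We build environments $\mathcal E_0$ and $\mathcal E_1$ whose states follow the given dynamics, regardless of rewards. Let $q_t=\gamma^t/\Gamma_t$. Each trajectory starts with a fair bit $R_{-1}$, which we may reveal. At step $t$, the reward repeats $R_{t-1}$ with probability $1-q_t$. Otherwise it is a fresh bit.

In $\mathcal E_0$, fresh bits are fair. This environment depends on neither the DCS nor the target. Compute the profile in $\mathcal E_0$ and set $\lambda=\ell/r$, so that $\Psi(\lambda)=r$. In $\mathcal E_1$, a fresh bit at step $t$ has mean $1/2+g(z_t)/4$.

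**Part (ii): separation.** Conditioning on $\omega$ and on the time of the last fresh bit gives
$$J(\mathcal E_1)-J(\mathcal E_0)=\frac14\sum_tq_tV_t\,\bar{\mathbb E}[g(z_t)],\qquad V_t=\sum_{u\ge t}\gamma^u\prod_{v=t+1}^u(1-q_v).$$
If $t=T-1$, then $V_t=\Gamma_t$. Otherwise, since $1-q_v=\Gamma_{v+1}/\Gamma_v$,
$$V_t=\gamma^t+\sum_{u>t}\frac{\gamma^u\Gamma_{u+1}}{\Gamma_{t+1}}=\gamma^t+\frac{\Gamma_{t+1}^2-\sum_{u>t}\gamma^{2u}}{2\Gamma_{t+1}}\ge\gamma^t+\frac{\Gamma_{t+1}-\gamma^t}2=\frac{\Gamma_t}2.$$
The two returns therefore differ by at least $r/8$.

**Part (ii): information.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data. Only the reward kernels differ. By convexity of the divergence, an executed step $t$ contributes at most
$$-\frac{q_t}2\log\Big(1-\frac{g(z_t)^2}4\Big)\le\frac{q_t\,g(z_t)^2}6.$$
The chain rule and the inequality $n_tg(z_t)\le\lambda\Gamma_tW_t$ give
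$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac16\sum_tq_t\,\mathbb E[n_tg(z_t)^2]\le\frac\lambda6\Psi(\lambda)=\frac\ell6.$$
Every event $B$ satisfies $\mathbb P_0(B)+\mathbb P_1(B^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ (Bretagnolle and Huber, 1979). Take $B=\{\hat J\ge J(\mathcal E_0)+r/16\}$. In one of the two environments, the error is at least $r/16$ with probability at least $\frac14(\delta/2)^{1/6}$. This exceeds $\delta$ when $\delta\le1/8$. ∎

### B.2 Proof of Theorem 3.5

Here $c$ and $C$ are positive constants that depend only on $\gamma,\pi,\bar\pi,k$ and may change between lines. For $x\le1/e$, let $f_p(x)$ equal $x$ if $p>2$, $x\log(1/x)$ if $p=2$, and $x^{p-1}$ if $p<2$. For each fixed $A>0$,
$$f_p\Big(\frac A{\epsilon N_p(\epsilon)}\Big)\sim A^{\min\{p,2\}-1}\epsilon\qquad(\epsilon\to0).\tag{4}$$

**Lemma B.1.** *Let $\xi\in[\gamma,1]$ and $p\in(1,3]$ satisfy $\gamma\xi^{p-1}\varphi(p)\le1$. Let $Z_0=1$ and $Z_{t+1}=\max\{1,\xi w_tZ_t\}$. In every environment, for $x\le1/e$,*
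$$\sum_t\gamma^t\,\bar{\mathbb E}[g(x\xi^tW_t)]\le\sum_t\gamma^t\,\bar{\mathbb E}[g(xZ_{t+1}/\xi)]\le Cf_p(x).$$

*Proof.* The first inequality holds because $Z_{t+1}\ge\xi^{t+1}W_t$.

The function $F(z)=z^{p-1}+(p-1)/z$ has its minimum $p$ at $z=1$, so $F(Z_{t+1})\le F(\xi w_tZ_t)$. In every state, $\bar{\mathbb E}[w^{p-1}]\le\varphi(p)$ and $\bar{\mathbb E}[1/w]\le1$. Since $\gamma\le\xi$, it follows that $\gamma^tF(Z_t)$ is a supermartingale under $\bar\pi$. If $\tau_y$ is the first time with $Z_t>y$, optional stopping gives $\bar{\mathbb E}[\gamma^{\tau_y}]\le\min\{1,py^{1-p}\}$.

Finally, $g(xZ_t)\le\int_0^1\mathbf 1\{\tau_{v/x}\le t\}\,dv$. Therefore
$$\sum_t\gamma^t\,\bar{\mathbb E}[g(xZ_t)]\le H\int_0^1\min\{1,p(x/v)^{p-1}\}\,dv\le Cf_p(x).$$
Shifting the index and dividing the argument by $\xi$ costs at most a factor $1/(\gamma\xi)$. ∎

**Lemma B.2.** *Let $(\xi,p)$ be $(\gamma,\alpha)$ or $(1,\beta)$. Let the dynamics stay forever in a state that attains $\varphi(p)$. There is $c>0$ such that, for all small $x$,*
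$$\sum_{t\in I(x)}\gamma^t\,\bar{\mathbb E}[g(x\xi^tW_t)]\ge cf_p(x),$$
*where $I(x)=\{0\}$ if $p>2$, and $I(x)=\{t\ge c\log(1/x):\gamma^t\ge x\}$ if $p\le2$.*

*Proof.* For $p>2$, inequality (2) gives $\bar{\mathbb E}[g(xW_0)]\ge g(x)$.

For $p\le2$, we have $\gamma\xi^{p-1}\varphi(p)=1$. Let $Q$ draw independent actions with density $\gamma(\xi w)^{p-1}$ relative to $\bar\pi$. Under $Q$, the sequence $S_j=\log(\xi^jW_{j-1})$ is a random walk. Its steps have finite variance because $\varphi(3)<\infty$. Its drift $\mu$ and the one-step divergence satisfy
$$(p-1)\mu-\log(1/\gamma)=\mathrm{KL}(Q\|\bar\pi)\ge0.\tag{5}$$
Put $b=\log(1/x)$. The term with $t=j-1$ is at least
$$\gamma^j\,\bar{\mathbb E}[g(e^{S_j-b})]=\mathbb E_Q\big[e^{-(p-1)S_j}g(e^{S_j-b})\big].$$

If $p=2$, this is at least $(x/2)\,Q(S_j\le b)$. For large $b$ and $b/(4\mu)\le j\le b/(2\mu)$, Chebyshev's inequality gives $Q(S_j\le b)\ge1/2$. By (5), these indices satisfy $j-1\in I(x)$. Their sum is at least $cxb$.

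If $p<2$, let $j^*$ be the first index with $S_j>b$. As $b\to\infty$, we have $j^*/b\to1/\mu<1/\log(1/\gamma)$ almost surely. By the overshoot inequality of Lorden (1970),
$$\mathbb E_Q[S_{j^*}-b]\le C_0:=\mathbb E_Q[S_1^2]/\mu.$$
So, for large $b$, with $Q$-probability at least $1/2$ we have both $j^*-1\in I(x)$ and $S_{j^*}\le b+4C_0$. The sum is then at least $\frac14e^{-(p-1)(b+4C_0)}\ge cx^{p-1}$. ∎

**The geometric profile.** For every cutoff $T'$ and $t<T'$, we have $\gamma^{2t}\le c_t\le2H\gamma^{2t}$. Rounding changes each count by at most one. The small-budget variant of Poiani et al. (2023a) rounds either $1$ or a number at most $\Lambda\sqrt{c_t/c_0}$. Hence
$$n_t\le\sqrt{2H}\,\Lambda\gamma^t+2\ \text{ always},\qquad n_t\ge c\Lambda\gamma^t\ \text{ if }t<T'\text{ and }\Lambda\ge C\gamma^{-T'}.\tag{6}$$

**Upper bounds.** Set $\lambda=16\ell/\epsilon$. By Theorem 3.3(i), the estimator is $(\epsilon,\delta/2)$-correct if $\Psi(\lambda)\le\epsilon/8$ for all dynamics. Stop every trajectory by time $T_\epsilon=\lceil\log(16H/\epsilon)/\log(1/\gamma)\rceil$. This adds at most $\epsilon/16$ to $\Psi$. By (4), if the remaining terms sum to at most $Cf_p(\lambda H/K)$, it suffices to take $K$ to be a large constant multiple of $\ell N_p(\epsilon)$.

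*(a)* Run $K$ roulette trajectories. By induction, their survival probabilities satisfy $p_tZ_t=\gamma^tW_{t-1}$. Hence $\mathbb E[p_t]\le\gamma^t$, and the mean length is at most $H$. Also, almost surely under $\bar\pi$,
$$z_t=(\lambda H/K)\,w_tZ_t\le(\lambda H/K)\,Z_{t+1}/\gamma.$$
Lemma B.1 applies with $(\xi,p)=(\gamma,\alpha)$.

It remains to enforce the budget. Suppose $K$ independent lengths lie in $[1,T_\epsilon]$ and have mean at most $\bar h$. By Chernoff's bound, their sum exceeds $2K\bar h$ with probability at most $e^{-K/(3T_\epsilon)}$, which is at most $\delta/2$ for small $\epsilon$. We halt before this budget would be exceeded and count that event as a failure.

*(b)* If $\alpha>2$, choose $p\in(2,\alpha)$ and $\xi\in(\gamma,1]$ with $\gamma\xi^{p-1}\varphi(p)\le1$. Take $n_t=\lceil K(\gamma/\xi)^t\rceil$. Then $z_t\le(\lambda H/K)\xi^tW_t$, so Lemma B.1 applies, and the budget is $O(K)$. The case $\alpha\le2$ follows from (c) with $k=1$.

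*(c)* Start from the roulette and set $\rho=\gamma$. Define $b_k=T_\epsilon$ and $b_j=\lceil\log b_{j+1}/\log(1/\rho)\rceil$. For small $\epsilon$, these numbers increase with $j$, and $b_1=O(\log^{(k)}(1/\epsilon))$. Round each length up to the set $\{b_1,\dots,b_k\}$. This increases the profile and so decreases $\Psi$. The mean length is at most
$$b_1+\sum_{j<k}b_{j+1}\rho^{b_j}\le b_1+k.$$
Enforce the budget as in (a), halting at an allowed length. For $k=1$, this DCS is uniform. For $\alpha>2$, the same rounding applies to the fixed DCS in (b), with $\rho=\gamma/\xi$ and an additional cost of at most $kT_\epsilon$.

*(d)* With cutoff $T_\epsilon$ and $\Lambda\ge C/\epsilon$, (6) gives $z_t\le\lambda HW_t/(c\Lambda)$. Apply Lemma B.1 with $(\xi,p)=(1,\beta)$ and $K=c\Lambda$.

**Lower bounds.** Now set $\lambda=\ell/(16\epsilon)$. By Theorem 3.3(ii), correctness requires
$$\Psi(\lambda)\le16\epsilon\quad\text{for all dynamics}.\tag{7}$$
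We use the dynamics of Lemma B.2, with $p=\alpha$ in (a)–(c) and $p=\beta$ in (d). By (4), we can fix $A$ with the following property: for all small $y$, the sum in that lemma exceeds $16y$ at $x_y=A/(yN_p(y))$.

*(d)* On $I(x_\epsilon)$, (6) gives $n_t\le\gamma^t(\sqrt{2H}\Lambda+2/x_\epsilon)$. If $\Lambda\le c\ell N_\beta(\epsilon)$, with $c$ and $\epsilon$ small, then $\sqrt{2H}\Lambda x_\epsilon+2\le\lambda H$. Thus $z_t\ge x_\epsilon W_t$ on $I(x_\epsilon)$, which contradicts (7).

*(b)* Let $\alpha\le2$. A deterministic profile satisfies $n_t\le\Lambda/(t+1)$, which is at most $C\Lambda/L$ on $I(x_\epsilon)$. If $\Lambda\le c\ell N_\alpha(\epsilon)L$ with $c$ small, then $z_t\ge x_\epsilon\gamma^tW_t$ there. This contradicts (7). The case $\alpha>2$ follows from (a).

*(a)* Let $\psi(x)=\sum_t\gamma^t\bar{\mathbb E}[g(x\gamma^tW_t)]$, which is nondecreasing. Let $\nu_h=\mathbb E[n_h]$ and $q=\pi(w\ge1)>0$. Consider the event
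$$B=\{w_0,\dots,w_{h-1}\ge1,\ \ n_h\le2q^{-h}\nu_h\}.$$
By Markov's inequality, it has probability at least $q^h/2$ under $\pi$. The same holds under $\bar\pi$, since $W_{h-1}\ge1$ on $B$. Put $a=(\gamma q)^h/2$. On $B$, for $t\ge h$,
$$z_t\ge\frac{\lambda Ha}{\nu_h}\,\gamma^{t-h}\,w_h\cdots w_t.$$
The weights from time $h$ on are independent of $B$. So (7) gives $\psi(\lambda Ha/\nu_h)\le16y$, where $y=\epsilon/a$.

Choose $c_1>0$ so that $y\le\sqrt\epsilon$ whenever $h\le c_1L$ and $\epsilon$ is small. Then $\psi(x_y)>16y$, so $\lambda Ha/\nu_h<x_y$. This reads $\nu_h>\ell HN_\alpha(y)/(16A)$. By the form of $N_\alpha$,
$$\nu_h\ge e^{-C_1(h+1)}\,\ell N_\alpha(\epsilon)\qquad\text{for }0\le h\le c_1L,\tag{8}$$
for some constant $C_1$. Since $\Lambda\ge\nu_0$, this proves (a).

*(c)* Let the allowed lengths be $b_1<\dots<b_k$, and put $b_0=0$. Since $\nu_{b_k}=0$, (8) forces $b_k>c_1L$. A trajectory longer than $b_j$ costs at least $b_{j+1}$, so $b_{j+1}\nu_{b_j}\le\Lambda$.

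Let $u_1=e^{C_1}\Lambda/(\ell N_\alpha(\epsilon))$. By (8), $b_{j+1}\le u_1e^{C_1b_j}$ whenever $b_j\le c_1L$. Define the increasing sequence $u_{j+1}=e^{(C_1+1)u_j}$. By induction, $b_j\le u_j$ up to and including the first index with $b_j>c_1L$. Hence $u_k>c_1L$. Taking logarithms $k-1$ times gives $u_1\ge c\log^{(k)}(1/\epsilon)$. ∎

### B.3 Proof of Theorem 3.6

**Reduction to one state.** Fix a state $s^*$. Replace each observed $(s_t,a_t)$ by $s^*$ and an action drawn from $\pi(\cdot|s^*)$ conditionally on its weight being $w_t$. Since $w_t$ is independent of the past, this turns any environment into a one-state environment with the same return. We may therefore assume there is one state. In particular, steps whose rewards are known to be zero can be simulated without spending budget.

**Only one time window is hard.** Let $\chi(p)=\log(\gamma^p\varphi(p))$. Then $\chi(\alpha)=0$ and $\chi'(\alpha)=\mu$, the drift in Lemma B.2. Set $t^*=L/((\alpha-1)\mu)$. By (5), $Gt^*=L/\log(1/\gamma)$. Fix a small $\zeta>0$ and let
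$$t_1=\lfloor(1-\zeta)t^*\rfloor,\qquad t_2=\lceil(1+\zeta)t^*\rceil,\qquad t_3=\lceil(1+\zeta)Gt^*\rceil.$$
Write $J_I=\sum_{t\in I}\gamma^t\mathbb E[W_tR_t]$. Then $J_{[t_3,\infty)}\le H\epsilon^{1+\zeta}=o(\epsilon)$.

Let $\hat J_I$ be the average of $\sum_{t\in I}\gamma^tW_tR_t$ over $K\ge cN_\alpha(\epsilon)$ trajectories. For $p\in[1,2]$, independent centered variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965). Together with Minkowski's inequality, this gives
$$\epsilon^{-p}\,\mathbb E|\hat J_I-J_I|^p\le C\epsilon^{-p}K^{1-p}\Big(\sum_{t\in I}e^{t\chi(p)/p}\Big)^p\le Ce^{-(p-\alpha)\mu t^*}\Big(\sum_{t\in I}e^{t\chi(p)/p}\Big)^p.$$
For $I=[0,t_1)$, take $p$ slightly above $\alpha$. For $I=[t_2,t_3)$, take $p$ slightly below $\alpha$. The right side is then at most
$$C\exp\big(t^*[(1\mp\zeta)\chi(p)-(p-\alpha)\mu]\big).$$
The bracket equals $-\zeta\mu|p-\alpha|+o(|p-\alpha|)$, which is negative. So both $J_{[0,t_1)}$ and $J_{[t_2,t_3)}$ are estimated with error $o(\epsilon)$ in probability.

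**From fixed to uniform.** Take an $(\epsilon,\delta)$-correct fixed DCS with budget $\Lambda$. At most $K=\lceil\Lambda/t_1\rceil$ of its trajectories are longer than $t_1$. By Theorem 3.5(b), $K\ge cN_\alpha(\epsilon)$.

Collect $K$ trajectories of length $t_3$. With them, simulate the fixed DCS in the environment whose rewards are set to zero outside $[t_1,t_3)$. Its estimator returns $J_{[t_1,t_3)}$ within $\epsilon$, with probability at least $1-\delta$. Add $\hat J_{[0,t_1)}$, computed from the same trajectories. For small $\epsilon$, the result is $(\epsilon^+,\delta^+)$-correct. It costs
$$Kt_3=(1+o(1))\,\frac{1+\zeta}{1-\zeta}\,G\Lambda.$$

**From uniform to fixed.** Take an $(\epsilon,\delta)$-correct uniform DCS with $K$ trajectories of length $h$. By (8), $K\ge cN_\alpha(\epsilon)$. Rewards from time $h$ on are never observed, so $H\gamma^h\le2\epsilon$, and $h\ge Gt^*-O(1)$.

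Collect $K$ trajectories of length $t_2$. With them, simulate the uniform DCS with rewards set to zero from $t_2$ on, which estimates $J_{[0,t_2)}$. Add $\hat J_{[t_2,t_3)}$, computed from $\lceil\zeta K\rceil$ further trajectories of length $t_3$. For small $\epsilon$, the result is $(\epsilon^+,\delta^+)$-correct. It costs at most
$$(1+o(1))(1+\zeta)(1+\zeta G)\,Kh/G.$$
Taking $\zeta$ small proves both inequalities. ∎

### B.4 Proof of Theorem 4.1

We use $\gamma^m\ge1/8$ and $H\gamma^{T_\Lambda}\le1/\Lambda$.

**Part (i).** Denote the proposed DCS by $n^\circ$. Its budget is at most $T_\Lambda+\Lambda(1+\log(1+T_\Lambda/m))$. This is $O(\Lambda\log\log\Lambda)$ because $H\le\sqrt\Lambda$.

Let $n$ be any fixed DCS with budget $\Lambda$ and radius $r$. For $t<T_\Lambda$, we have $n_{t+m}\le n_t^\circ$. By (2), the term $t+m$ of $\Psi_n(\lambda)$ is at least one eighth of the term $t$ of $\Psi_{n^\circ}(\lambda/8)$. Thus
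$$\Psi_{n^\circ}(\lambda/8)\le8\Psi_n(\lambda)+1/\Lambda.$$
The term $t=0$ of (1), with (2), gives $r\ge g(\ell H/(r\Lambda))$, which rules out $r<1/\Lambda$. Taking $\lambda=\ell/r$, we obtain $\Psi_{n^\circ}(\ell/(9r))\le9r$. So the radius of $n^\circ$ is at most $9r$.

**Part (ii).** Let the state be the time step, and let the actions be $0$ and $1$. Put $t_j=2^jm$ for $j=1,\dots,j_0$, where $j_0$ is the largest index with $\gamma^{t_j}\ge\Lambda^{-1/4}$. For large $\Lambda$, $j_0\ge\log\log\Lambda$.

At time $t_j$, the behavior policy plays $1$ with probability $\gamma^{2t_j}$. At other times it plays $0$. Target $j$ plays $1$ surely at time $t_j$ and otherwise agrees with the behavior policy. Under this target, $W_t=1$ before $t_j$, and $W_t=\gamma^{-2t_j}$ from then on.

We first bound $r^*(\Lambda)$ for target $j$. Take
$$n_t=\Big\lceil\frac\Lambda{4t_j}\,\gamma^{\max\{t-t_j,0\}}\Big\rceil,\qquad t<T_\Lambda.$$
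For large $\Lambda$, this costs at most $\Lambda/2+T_\Lambda\le\Lambda$. From $g(z)\le z$, we get $\Psi(\lambda)\le8\lambda H^2t_j/\Lambda+1/\Lambda$. Hence $r^*(\Lambda)\le4H\sqrt{\ell t_j/\Lambda}$.

Now take any adaptive DCS and let $\nu=\mathbb E[n_{t_j}]$. The policies agree before $t_j$, so also $\nu=\bar{\mathbb E}[n_{t_j}]$. Monotonicity of the profile and Jensen's inequality give
$$\Psi(\lambda)\ge\sum_{u\ge0}\gamma^{t_j+u}\,g\Big(\frac{\lambda H\gamma^{u-t_j}}\nu\Big)\ge\frac H2\gamma^{t_j}\,g\Big(\frac{\lambda H\gamma^{-t_j}}\nu\Big)\ge\frac14\min\Big\{H\gamma^{t_j},\frac{\lambda H^2}\nu\Big\}.$$
Suppose $r\le Mr^*(\Lambda)$. Then $r=O(\sqrt{\log\Lambda/\Lambda})$, so $r<H\gamma^{t_j}/4$ for large $\Lambda$. Setting $\lambda=\ell/r$ yields
$$\nu\ge\frac{\ell H^2}{4r^2}\ge\frac\Lambda{64M^2t_j}.$$
The DCS therefore spends, in expectation, at least $\Lambda/(128M^2)$ transitions on the steps in $[t_j/2,t_j)$. These $j_0$ intervals are disjoint, and the profile does not depend on the target. Summing over $j$ proves the claim. ∎
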